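# A Short Proof of the Gould–Tolle Theorem on Constraint Qualifications in Reflexive Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Tolle proved that, in a reflexive Banach space, the derivatives of the objective functions having a local constrained maximum at a given point form exactly the polar of the weak cone of tangents at that point. It follows that in such a space their constraint qualification is necessary as well as sufficient for their optimality condition. This note gives a short proof under the original hypotheses. The required objective function is the minimum of the prescribed linear functional and a multiple of the distance to the constraint set, and a single weak compactness argument shows that it has the right derivative.

## 1. Introduction.

Let $X$ and $Y$ be real Banach spaces, $g:X\to Y$ a differentiable map, and $A_x\subseteq X$, $A_y\subseteq Y$ arbitrary sets. All derivatives are Fréchet derivatives. We study the program

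$$\text{maximize } f(x)\ \text{ over }\ S=A_x\cap g^{-1}(A_y)\tag{1.1}$$

at a fixed point $x_0\in S$. Write $F(x_0)$ for the class of functions $f:X\to\mathbb R$ that are continuous on some open set containing $S$, are differentiable at $x_0$, and have a local maximum relative to $S$ at $x_0$. Put

$$DF(x_0)=\{Df(x_0):f\in F(x_0)\}\subseteq X^*.$$

An optimality condition confines $DF(x_0)$ to a set described by multipliers, and a constraint qualification is a hypothesis on the constraints that makes such a condition true. Results of this kind in Banach space go back to Varaiya [9] and Guignard [5], among others. Gould and Tolle identified the weakest qualification, first in Euclidean space [3] and then for reflexive $X$ [4]. The hard step is to construct an objective function whose derivative is a given element of the polar of the weak cone of tangents. In [4] this is done by splitting $X$ along a hyperplane, choosing a sequence of cones and a sequence of radii, and interpolating between the radii.

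The standard later argument has two stages. One first shows that the given functional $x^*$ is a *Fréchet normal*, meaning that $x^*(s-x_0)\le o(\|s-x_0\|)$ for $s\in S$; see Mordukhovich [7, Corollary 1.11]. One then forms a modulus for the error term, regularizes it, and subtracts the resulting function of $\|x-x_0\|$ from $x^*$; see Rockafellar and Wets [8, Theorem 6.11], and [7, Theorem 1.30]. There is a shortcut in [7, Theorem 1.30(i)], which truncates the functional on $S$ and leaves it unchanged off $S$. That function can be discontinuous at points of $S$ arbitrarily near $x_0$, so it need not belong to $F(x_0)$.

The proof below uses the function

$$f(x)=\min\{\,x^*(x-x_0),\ \|x^*\|\operatorname{dist}(x,S)\,\}.\tag{1.2}$$

Two known ideas lie behind this choice, and they are the closest earlier work. A Fréchet normal of norm at most one is a Fréchet subgradient of the distance function. Also, a Fréchet subgradient becomes a derivative when one takes the minimum with the corresponding affine function. For both, see Kruger [6] and [7, Chapter 1]. Chained with the first stage above, these facts would also lead to (1.2).

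The contribution here is to replace that chain of three results by one step, using none of them. If (1.2) failed to have derivative $x^*$, the inequality expressing the failure would itself supply a weak tangent on which $x^*$ is positive. Thus no preliminary lemma on normals, no subgradients, no modulus and no regularization are needed. Reflexivity enters as it does in [4], through the extraction of a weakly convergent subsequence.

## 2. Definitions and terminology.

The notation is that of [4].

DEFINITION 1. The *polar cone* of a nonempty subset $B$ of a Hausdorff locally convex space $L$ is

$$B'=\{\ell^*\in L^*:\ell^*(b)\le 0\text{ for all }b\in B\}.$$

Dual spaces carry the weak\* topology. In particular, a bar over a subset of $X^*$ denotes weak\* closure, and the polar of such a subset lies in $X$.

DEFINITION 2. Let $B$ be a subset of a Banach space and let $z_0\in B$. A vector $v$ belongs to the *weak cone of tangents* $T_w(B,z_0)$ if there are $z_n\in B$ and $\lambda_n\ge0$ with

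$$\|z_n-z_0\|\to0\qquad\text{and}\qquad\lambda_n(z_n-z_0)\to v\ \text{ weakly}.$$

The polar of this cone is written $T_w'(B,z_0)$, and its closed convex hull $R_w(B,z_0)$.

DEFINITION 3. The *weak pseudolinearizing cone* and the *multiplier cone* of (1.1) are

$$K_w(x_0)=\{v\in X:Dg(x_0)v\in R_w(A_y,g(x_0))\},$$

$$B_w^*(x_0)=\{y^*\circ Dg(x_0):y^*\in T_w'(A_y,g(x_0))\}.$$

Both are convex cones.

We quote only the following textbook facts; see [2, Chapters II and V].

(i) A weakly convergent sequence in a Banach space is bounded.

(ii) If $C$ is a nonempty cone in a Hausdorff locally convex space, then $(C')'$ is the closed convex hull of $C$. This is the bipolar form of the separation theorem.

(iii) A Banach space is reflexive if and only if each of its bounded sequences has a weakly convergent subsequence.

## 3. Statement of main results.

The statements in this section are due to Gould and Tolle [4], and the two theorems keep their numbers. The first holds in all Banach spaces.

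THEOREM 1. *For the program (1.1) and any $x_0\in S$,*

$$\overline{B_w^*(x_0)}=K_w'(x_0)\subseteq T_w'(S,x_0),\tag{3.1}$$

$$DF(x_0)\subseteq T_w'(S,x_0).\tag{3.2}$$

The main theorem turns (3.2) into an equality. The set $S$ need not be closed or convex.

THEOREM 2. *Suppose that $X$ is reflexive. Then*

$$DF(x_0)=T_w'(S,x_0).\tag{3.3}$$

The proof will show that each $x^*\in T_w'(S,x_0)$ is the derivative at $x_0$ of the function (1.2). This function is Lipschitz on all of $X$ with constant $\|x^*\|$, and its maximum over $S$ at $x_0$ is global.

COROLLARY. *The constraint qualification*

$$T_w'(S,x_0)\subseteq K_w'(x_0)\tag{3.4}$$

*implies the optimality condition*

$$DF(x_0)\subseteq\overline{B_w^*(x_0)}.\tag{3.5}$$

*For reflexive $X$ the two are equivalent, and when they hold, (3.5) is an equality.*

*Proof.* The first assertion follows from (3.1) and (3.2). For reflexive $X$, the left sides of (3.4) and (3.5) agree by (3.3), and the right sides agree by (3.1). The inclusion opposite to (3.4) is also part of (3.1). ∎

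## 4. Proof of theorem 1.

This is the usual argument of [4], [5], [9], included in condensed form for completeness.

Let $v\in T_w(S,x_0)$, with $s_n\in S$ and $\lambda_n\ge0$ as in definition 2. Let $h$ be a map from $X$ to a Banach space, differentiable at $x_0$. The numbers $\lambda_n\|s_n-x_0\|$ are bounded by (i), so

$$\lambda_n\big(h(s_n)-h(x_0)\big)=Dh(x_0)\big(\lambda_n(s_n-x_0)\big)+\lambda_n\,o(\|s_n-x_0\|)\longrightarrow Dh(x_0)v\quad\text{weakly}.\tag{4.1}$$

For $h=f\in F(x_0)$ the left side is eventually nonpositive. Hence $Df(x_0)v\le0$, which proves (3.2).

For $h=g$ we have $g(s_n)\in A_y$ and $g(s_n)\to g(x_0)$, so (4.1) gives $Dg(x_0)v\in T_w(A_y,g(x_0))$. Thus $T_w(S,x_0)\subseteq K_w(x_0)$, and taking polars gives the inclusion in (3.1).

Finally, by (ii) in $Y$, a vector $v$ lies in $K_w(x_0)$ exactly when $y^*(Dg(x_0)v)\le0$ for all $y^*\in T_w'(A_y,g(x_0))$. This says that $K_w(x_0)=(B_w^*(x_0))'$. Now (ii) in $X^*$ gives the equality in (3.1). ∎

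## 5. Proof of theorem 2.

In view of (3.2), we must show that each $x^*\in T_w'(S,x_0)$ lies in $DF(x_0)$. For $x^*=0$ take $f=0$. Otherwise translate and scale so that $x_0=0$ and $\|x^*\|=1$. Then (1.2) reads

$$f(x)=\min\{x^*(x),\ \operatorname{dist}(x,S)\}.$$

This function is 1-Lipschitz, being a minimum of two such functions, and $f\le0=f(0)$ on $S$. It remains to see that $f$ is differentiable at $0$ with derivative $x^*$.

Suppose not. Since $f\le x^*$, there are $\varepsilon>0$ and nonzero $x_n\to0$ with $f(x_n)<x^*(x_n)-\varepsilon\|x_n\|$. The minimum defining $f(x_n)$ must then be the distance, so there are $s_n\in S$ with

$$\|x_n-s_n\|<x^*(x_n)-\varepsilon\|x_n\|.\tag{5.1}$$

Because $\|x^*\|=1$, this gives both

$$\|s_n\|\le2\|x_n\|\qquad\text{and}\qquad x^*(s_n)\ge x^*(x_n)-\|x_n-s_n\|>\varepsilon\|x_n\|.\tag{5.2}$$

By the first estimate, $s_n\to0$ and the sequence $s_n/\|x_n\|$ is bounded. By reflexivity a subsequence converges weakly to some $v$, and $v\in T_w(S,0)$ by definition 2. By the second estimate, $x^*(v)\ge\varepsilon$. This contradicts $x^*\in T_w'(S,0)$. ∎

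The function $f$ may fail to be differentiable away from $x_0$, as the definition of $F(x_0)$ permits. Gould and Tolle remark after their proof that an everywhere differentiable objective can be found when the norm is differentiable off the origin. That refinement is not part of theorem 2 and is not reproved here; see [7, Theorem 1.30].

## 6. Supplementary results.

Nothing in this section is needed for the proofs above. We first recover the form that the corollary takes in [4] when $A_y$ is convex. Let $T(B,z_0)$ be the ordinary cone of tangents, obtained by requiring norm convergence of $\lambda_n(z_n-z_0)$ in definition 2.

PROPOSITION 6.1. *If $B$ is a convex set in a Banach space and $z_0\in B$, then $T(B,z_0)$ and $T_w(B,z_0)$ have the same polar and the same closed convex hull.*

*Proof.* For $b\in B$, take $z_n=z_0+(b-z_0)/n$ and $\lambda_n=n$. This shows that

$$B-z_0\subseteq T(B,z_0)\subseteq T_w(B,z_0).$$

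A continuous linear functional that is nonpositive on $B-z_0$ is nonpositive on $T_w(B,z_0)$, by passage to weak limits. So the three sets have the same polar, and (ii) gives the statement about hulls. ∎

For convex $A_y$, therefore, the cones in definition 3 may be computed with ordinary tangents to $A_y$. The corollary then yields corollaries 2 and 4 of [4].

We close by checking that reflexivity cannot be dropped from theorem 2. No novelty is claimed for this. Sequences without weakly convergent subsequences are used to a similar end by Borwein, Fabian and Vanderwerff [1].

PROPOSITION 6.2. *Every nonreflexive Banach space $X$ contains a constraint set $S$ with $0\in S$ and $DF(0)\ne T_w'(S,0)$.*

*Proof.* Fix a nonzero $x^*\in X^*$. Its kernel is a closed subspace of codimension one, hence is not reflexive. By (iii) and a translation, there is a bounded sequence $u_n$ with $x^*(u_n)=1$ and with no weakly convergent subsequence. Take $A_y=Y$ and

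$$S=A_x=\{0\}\cup\{u_n/n:n\ge1\}.$$

Suppose that $v\in T_w(S,0)$ and $x^*(v)>0$. After finitely many terms are discarded, the sequence in definition 2 has the form $t_ku_{n_k}\to v$ weakly, with $u_{n_k}/n_k\to0$. Applying $x^*$ gives $t_k\to x^*(v)$ and $n_k\to\infty$. Hence $u_{n_k}\to v/x^*(v)$ weakly, which is impossible. Thus $x^*\in T_w'(S,0)$.

On the other hand, any $f$ with $Df(0)=x^*$ satisfies

$$f(u_n/n)-f(0)=1/n+o(1/n)>0$$

for large $n$. Therefore $x^*\notin DF(0)$. ∎
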